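# An Elementary Proof of the Oracle Inequality for Large Ensembles of Kernel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

The oracle inequality of Koltchinskii and Yuan (2008) for $\ell_1$-penalized empirical risk minimization over a large dictionary of reproducing kernel Hilbert spaces is given a short proof, under the original assumptions. Convexity reduces the problem to a single empirical process, which is controlled by one exponential bound proved by induction on the sample size. No result of empirical process theory is assumed, and neither peeling nor spectral truncation is needed.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations in $S\times T$ with common law $P$. Write $P_n$ for their empirical measure, $\Pi$ for the law of $X_1$, and $\|\cdot\|_2$ for the norm of $L_2(\Pi)$. For a loss $\ell:T\times\mathbb R\to\mathbb R_+$, put $(\ell\bullet f)(x,y):=\ell(y,f(x))$. The risk $P(\ell\bullet f)$ is supposed to have a bounded minimizer $f_*$ among all measurable functions, and the excess risk is
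$$\mathcal E(f):=P(\ell\bullet f)-P(\ell\bullet f_*).$$

The dictionary consists of reproducing kernel Hilbert spaces $\mathcal H_1,\dots,\mathcal H_N$, with inner products $\langle\cdot,\cdot\rangle_j$ and norms $\|\cdot\|_j$, whose kernels satisfy $K_j(x,x)\le1$. The same letter $f$ will denote a tuple $(f_1,\dots,f_N)$, $f_j\in\mathcal H_j$, and the function $f_1+\dots+f_N$. With $\|f\|_{\ell_1}:=\sum_j\|f_j\|_j$, we have $\|f\|_\infty\le\|f\|_{\ell_1}$. The estimator is a measurable solution of
$$\hat f\in\operatorname{argmin}_f\big[P_n(\ell\bullet f)+\varepsilon\|f\|_{\ell_1}\big].\tag{1.1}$$

Koltchinskii and Yuan (2008, Theorem 2) showed that $\hat f$ adapts to the sparsity of the problem. They cut each spectrum at a level that is later optimized, and treat the two parts separately. Their argument uses six lemmas, the concentration inequality of Talagrand (1996), the symmetrization, contraction and bounded difference inequalities, and peeling in two parameters. Suzuki, Tomioka and Sugiyama (2011) revisited the bound for the quadratic loss in a well specified model. Koltchinskii and Yuan (2010) and Suzuki and Sugiyama (2013) studied different estimators, whose penalties also contain empirical $L_2$-norms.

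The proof below rests on one probabilistic inequality, Lemma 3, which gives both the deviation bound and the maximal inequality over the dictionary. Up to constants, this lemma is a known consequence of Talagrand's inequality, symmetrization and contraction. What seems to be new is its short direct proof, which uses none of the three. That proof borrows two devices: arbitrary shifts are carried through an induction, as in the contraction argument of Ledoux and Talagrand (1991), and an exponential inequality is tensorized, as in Maurey (1991) and Samson (2007).

Several other ingredients come from earlier work.

- Replacing the estimator by a point on the segment joining it to the oracle is a device of van de Geer (see van de Geer, 2008).
- The subgradient bound (3.3) is taken from Koltchinskii and Yuan (2008), and (3.2) goes back to Koltchinskii (2009).
- The curvature of the Hilbert norm was used for such penalties by Bach (2008) and by Suzuki, Tomioka and Sugiyama (2011).
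- Lemma 4 is a variant of bounds in Mendelson (2002) and Koltchinskii and Yuan (2010).

All of these are proved here in the form in which they are used.

The assumptions are those of Koltchinskii and Yuan (2008). First, $n^\gamma\le N\le e^n$, where $\gamma>0$ is fixed once and for all. As in that paper, constants may depend on $\gamma$. The theorem is void for $N=1$, so we take $N\ge2$ and put
$$\nu:=\sqrt{\frac{\log N}{n}},\qquad\text{so that}\qquad \frac1{\sqrt{2n}}\le\nu\le1 .$$

Second, $\ell(y,\cdot)$ is twice differentiable, the functions $\ell''_u$, $\ell(\cdot,0)$ and $\ell'_u(\cdot,0)$ are bounded, and
$$\tau(R):=\tfrac12\inf_{y\in T,\,|u|\le R}\ell''_u(y,u)>0,\qquad R>0.$$
Thus $\ell(y,\cdot)$ is convex, and it is Lipschitz on $[-R,R]$ with constant $\Lambda(R):=L_1(1+LR)$. Here $L_1\ge1$ depends only on $\ell$, and $L=0$ if $\ell'_u$ is bounded, $L=1$ otherwise. Also, for $|u|,|v|\le R$,
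$$\ell(y,u)+\ell(y,v)-2\ell\Big(y,\frac{u+v}2\Big)\ge\frac{\tau(R)}2(u-v)^2.\tag{1.2}$$
The risk of $(g+f_*)/2$ is at least that of $f_*$, so (1.2) gives
$$\mathcal E(g)\ge\tfrac12\tau(\|g\|_\infty\vee\|f_*\|_\infty)\,\|g-f_*\|_2^2.\tag{1.3}$$

Third, each kernel has a Mercer expansion, with nonincreasing positive eigenvalues $\lambda_k^{(j)}$ and $L_2(\Pi)$-orthonormal eigenfunctions $\phi_k^{(j)}$. Then $\sum_k\lambda_k^{(j)}\le1$, and every $u\in\mathcal H_j$ expands as $\sum_ku_k\phi_k^{(j)}$ with $\|u\|_j^2=\sum_ku_k^2/\lambda_k^{(j)}$. Whenever $D_ju:=\sum_k(u_k/\lambda_k^{(j)})\phi_k^{(j)}$ converges in $L_2(\Pi)$,
$$\langle u,v\rangle_j=\langle D_ju,v\rangle_{L_2(\Pi)},\qquad v\in\mathcal H_j.\tag{1.4}$$
We will also use the effective dimension (see Caponnetto and De Vito, 2007)
$$\mathcal N_j(\mu):=\sum_k\frac{\lambda_k^{(j)}}{\lambda_k^{(j)}+\mu}\le\frac1\mu,\qquad\mu>0.$$

## 2 Bounding the $\ell_1$-norm

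The oracle inequality assumes that $\|\hat f\|_{\ell_1}\le R$ outside an event of probability $N^{-A}$. A union bound would then give the conclusion with probability $1-2N^{-A}$, which is also what the original argument gives. The only purpose of this section is to remove the factor 2, and it can be skipped on a first reading.

**Proposition 1** *There is a constant $c_0$, depending only on $\ell$ and $R$, such that if $\varepsilon>c_0/\sqrt n$ and $p:=\mathbb P\{\|\hat f\|_{\ell_1}>R\}\le1/2$, then*
$$\mathbb P\{\|\hat f\|_{\ell_1}>R+1\}\le\Big(1-\frac1{2n}\Big)p.$$

**Proof.** Let $F,\tilde F$ be the objectives in (1.1) for two samples that differ in one observation, and let $g,\tilde g$ be their minimizers. Suppose that $\|g\|_{\ell_1}\le R$ and $\|\tilde g\|_{\ell_1}>R+1$, and take a point $g+h$ of norm $R+1$ between them. By convexity, $\tilde F(g+h)\le\tilde F(g)$. Hence $F(g+h)-F(g)\le c_1/n$, where $c_1:=2\sup_{y,\,|u|\le R+1}\ell(y,u)$. By (1.2) and the minimality of $g$,
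$$\tfrac12\tau(R+1)P_nh^2\le F(g+h)+F(g)-2F(g+h/2)\le c_1/n.$$
For a suitable $c_0$, this yields
$$\varepsilon\le\varepsilon\big(\|g+h\|_{\ell_1}-\|g\|_{\ell_1}\big)\le c_1/n+\Lambda(R+1)\sqrt{P_nh^2}\le c_0/\sqrt n,$$
a contradiction.

Now replace the observations one at a time by independent copies. With probability $p(1-p)\ge p/2$, the norm of the estimator starts in $[0,R]$ and ends above $R$. By the preceding paragraph, it then lies in $(R,R+1]$ after one of the $n$ steps. Each intermediate sample has the original law, so $\mathbb P\{R<\|\hat f\|_{\ell_1}\le R+1\}\ge p/(2n)$. ∎

## 3 Oracle inequalities

For $J\subset\{1,\dots,N\}$, consider the Gram matrices in $L_2(\Pi)$ of all systems $h_j\in\mathcal H_j$, $j\in J$, with $\|h_j\|_2=1$. Let $\kappa(J)$ be the infimum of their smallest eigenvalues and $\bar\kappa(J)\ge1$ the supremum of their largest ones. Let $\rho(J)$ be the supremum of the cosine, in $L_2(\Pi)$, between nonzero elements of $\sum_{j\in J}\mathcal H_j$ and $\sum_{j\notin J}\mathcal H_j$, with $\rho(J)=0$ if there is no such pair.

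Put $J_f:=\{j:f_j\ne0\}$ and $d:=\operatorname{card}(J_f)$. The class $\mathcal O$ of admissible oracles consists of the tuples $f$ with the following two properties.

**O1.** $\ \bar\kappa(J_f)\le M_1\,\kappa(J_f)\,(1-\rho^2(J_f))$.

**O2.** For some $\beta>1/2$, $\ \lambda_k^{(j)}\le M_2k^{-2\beta}$ for all $j\in J_f$ and all $k$.

The smoothness of an oracle is measured by
$$\zeta(f):=\frac1d\sum_{j\in J_f}\frac{\|D_jf_j\|_2^2}{\|f_j\|_j^2}.$$
We may assume that it is finite. If $d=0$, all terms below that involve $d$ or a sum over $J_f$ are omitted.

**Theorem 2** (Koltchinskii and Yuan, 2008) *Let $D:=6000L_1$. Suppose that $A\ge1$, $R>0$,*
$$\varepsilon\ge D(1+LR)\sqrt{\frac{\log N}n}\qquad\text{and}\qquad\mathbb P\{\|\hat f\|_{\ell_1}>R\}\le N^{-A}.$$
*Then, for each $f\in\mathcal O$, with probability at least $1-N^{-A}$,*
$$\mathcal E(\hat f)+2\varepsilon\sum_{j\notin J_f}\|\hat f_j\|_j\le7\mathcal E(f)+K\Big[\frac{d^{(2\beta-1)/(2\beta+1)}}{n^{2\beta/(2\beta+1)}}+\zeta(f)d\varepsilon^2+\frac{A\log N}n\Big].\tag{3.1}$$
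*The constant $K$ depends only on $\ell,R,M_1,M_2,\|f\|_\infty,\|f_*\|_\infty$ and the fixed number $\gamma$.*

Thus the estimator competes with every sparse, smooth and well conditioned oracle, and it puts little weight outside the support of that oracle. Note that the threshold for $\varepsilon$ involves neither $A$ nor $f$, and that $K$ involves neither $\beta$ nor $\|f\|_{\ell_1}$.

**Proof.** Write $J=J_f$ and $\zeta=\zeta(f)$. For a tuple $h$, let $h_J:=\sum_{j\in J}h_j$. Since $a^2-2\rho ab+b^2\ge(1-\rho^2)a^2$, condition O1 gives
$$\|h\|_2^2\ge(1-\rho^2(J))\|h_J\|_2^2\ge M_1^{-1}\sum_{j\in J}\|h_j\|_2^2.\tag{3.2}$$
Let $s_j:=f_j/\|f_j\|_j$ for $j\in J$, and $s_j:=0$ otherwise. By (1.4), the Cauchy–Schwarz inequality and (3.2),
$$V(h):=\sum_{j\in J}|\langle s_j,h_j\rangle_j|\le\sqrt{M_1\zeta d}\,\|h\|_2.\tag{3.3}$$
Also $\zeta\ge1$, because $1=\langle D_js_j,s_j\rangle_{L_2(\Pi)}\le\|D_js_j\|_2$ for $j\in J$. Define
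$$B_j:=\|\hat f_j\|_j-\langle s_j,\hat f_j\rangle_j\ge0,\qquad B:=\sum_{j=1}^NB_j\ge\sum_{j\notin J}\|\hat f_j\|_j.$$
For $t>0$, put $\mathcal N:=\max_{j\in J}\mathcal N_j$ and
$$\mu:=1\wedge d\varepsilon,\qquad r:=\frac{d\,\mathcal N(\mu)}n+\zeta d\varepsilon^2+\frac tn,\qquad\Delta:=7\mathcal E(f)+K_0r.$$
We first show that, for any $R>0$ and any $\varepsilon\ge3000\Lambda(R)\nu$,
$$\mathbb P\big\{\|\hat f\|_{\ell_1}\le R,\ \ \mathcal E(\hat f)+2\varepsilon B>\Delta\big\}\le e^{-t}.\tag{3.4}$$
Here $K_0\ge1$ will depend only on $\ell,R,M_1,\|f\|_\infty,\|f_*\|_\infty$. The letter $c$ denotes various constants that depend on the same quantities, but not on $K_0$.

*Step 1: a point where the empirical process is large.* Suppose that the event in (3.4) occurs. Since $\mathcal E(f)<\Delta$, continuity gives $\theta\in(0,1)$ such that $h:=\theta(\hat f-f)$ satisfies
$$\mathcal E(f+h)+2\varepsilon\theta B=\Delta.$$
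Both $f$ and $f+h$ have excess risk at most $\Delta$. Using (1.3), we get
$$\|f+h\|_\infty\le\bar R:=R\vee\|f\|_\infty,\qquad\|h\|_2\le c\sqrt\Delta.\tag{3.5}$$
In particular, $\varepsilon V(h)\le c\sqrt{r\Delta}$ by (3.3). The definition of $B$ gives
$$\theta\big(\|f\|_{\ell_1}-\|\hat f\|_{\ell_1}\big)=-\sum_{j\in J}\langle s_j,h_j\rangle_j-\theta B\le V(h)-\theta B.\tag{3.6}$$
Let $\xi_h:=\ell\bullet(f+h)-\ell\bullet f$. By convexity, (1.1) and (3.6),
$$P_n\xi_h\le\theta P_n\xi_{\hat f-f}\le\varepsilon V(h)-\varepsilon\theta B.$$
Since $\mathcal E(f+h)+\varepsilon\theta B\ge\Delta/2$ and $\mathcal E(f)\le\Delta/7$, it follows that
$$(P-P_n)\xi_h\ge\Delta/3-c\sqrt{r\Delta}.\tag{3.7}$$

*Step 2: the size of the components of $h$.* Outside $J$, we have $\sum_{j\notin J}\|h_j\|_j\le\theta B$. If $\bar R=R$, use $\theta B\le\Delta/(2\varepsilon)$. If $\bar R>R$, then $\|f\|_{\ell_1}>\|\hat f\|_{\ell_1}$, and (3.6) gives $\theta B\le V(h)$. In both cases,
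$$\Lambda(\bar R)\,\nu\sum_{j\notin J}\|h_j\|_j\le\frac\Delta{6000}+c\sqrt{r\Delta}.\tag{3.8}$$

For $j\in J$, the part of $h_j$ orthogonal to $s_j$ in $\mathcal H_j$ has squared norm
$$\theta^2\big(\|\hat f_j\|_j^2-\langle s_j,\hat f_j\rangle_j^2\big)\le2\|\hat f_j\|_j\,\theta B_j.$$
By the Cauchy–Schwarz inequality, $\sum_{j\in J}\|h_j\|_j\le V(h)+\sqrt{R\Delta/\varepsilon}$. Put $w:=\nu+\sqrt{\mathcal N(\mu)/n}$. Then $dw^2\le2r$ and $w\sqrt\mu\le3\nu\le3\varepsilon$. Together with (3.2) and $\mu\le d\varepsilon$, this gives
$$w\sum_{j\in J}\big(\|h_j\|_2+\sqrt\mu\,\|h_j\|_j\big)\le w\sqrt{dM_1}\,\|h\|_2+3\varepsilon V(h)+w\sqrt{dR\Delta},$$
and therefore
$$w\sum_{j\in J}\big(\|h_j\|_2+\sqrt\mu\,\|h_j\|_j\big)\le c\sqrt{r\Delta}.\tag{3.9}$$

*Step 3: the empirical process is small at all such points.* Let $\mathcal U$ be the nonrandom set of tuples that satisfy (3.5), (3.8) and (3.9). Let $R_n(h):=n^{-1}\sum_i\sigma_ih(X_i)$, where the $\sigma_i$ are independent Rademacher signs, independent of the data. Apply Lemma 4 to $J$ with parameter $\mu$, and to $J^c$ with parameter $1$. The resulting bounds are at most $12w$ and $36\nu$, respectively. Since $\|h_j\|_2\le\|h_j\|_j$, (3.8) and (3.9) give
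$$\Lambda(\bar R)\,\mathbb E\sup_{h\in\mathcal U}R_n(h)\le\frac{72\Delta}{6000}+c\sqrt{r\Delta}\le\frac\Delta{72}+c\sqrt{r\Delta}.$$
Now apply Lemma 3 to the functions $\xi_h/\Lambda(\bar R)$, with $b=2\bar R$ and $\delta=c\sqrt\Delta$. As $t/n\le r\le\Delta$, with probability at least $1-e^{-t}$,
$$\sup_{h\in\mathcal U}(P-P_n)\xi_h\le\Delta/6+c\sqrt{r\Delta}.$$
Since $\sqrt{r\Delta}\le\Delta/\sqrt{K_0}$, this is incompatible with (3.7) when $K_0$ is large enough. Thus (3.4) holds.

*Step 4: the rate.* We have $\mathcal N(\mu)\le1+\mathcal N(d\nu)$ and $d/n\le2\zeta d\varepsilon^2$, so it suffices to bound $y:=d\mathcal N(d\nu)/n$. Put $\alpha:=1/(2\beta)$. The first term in the brackets of (3.1) equals $(d^{1-\alpha}/n)^{1/(1+\alpha)}$. From $\mathcal N(d\nu)\le1/(d\nu)$ and from O2,
$$y\le\frac1{n\nu},\qquad y\le\frac dn\int_0^\infty\Big(1\wedge\frac{M_2x^{-1/\alpha}}{d\nu}\Big)dx=\frac{M_2^\alpha}{(1-\alpha)\nu^\alpha}\cdot\frac{d^{1-\alpha}}n.$$
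If $(1-\alpha)\log N\ge1$, multiply the second bound by the $\alpha$th power of the first. Since $(1-\alpha)^{1-\alpha}\ge1/2$, we get
$$y^{1+\alpha}\le\frac{M_2^\alpha}{(1-\alpha)(\log N)^\alpha}\cdot\frac{d^{1-\alpha}}n\le2(1+M_2)\frac{d^{1-\alpha}}n.$$
Otherwise $n^{1-\alpha}\le e^{1/\gamma}$, and the first bound alone gives $y^{1+\alpha}\le2e^{1/\gamma}/n$. In both cases, $y$ is at most a constant multiple of the first term in the brackets of (3.1).

*Step 5: the probability.* Taking $t=A\log N$ already proves (3.1) with probability $1-2N^{-A}$. To obtain $1-N^{-A}$, apply (3.4) with $R+1$ in place of $R$, which is allowed since $\Lambda(R+1)\le2\Lambda(R)$, and with
$$t:=A\log N+\log(2n)\le(2+1/\gamma)A\log N.$$
If $\varepsilon>c_0/\sqrt n$, Proposition 1 bounds the probability of failure by $(1-\frac1{2n})N^{-A}+e^{-t}=N^{-A}$.

If $\varepsilon\le c_0/\sqrt n$, then $\log N\le c_0^2$, so both $n\le N^{1/\gamma}$ and $1/\varepsilon\le\sqrt{2n}$ are bounded by constants. Comparison with $0$ in (1.1) gives $\varepsilon\|\hat f\|_{\ell_1}\le\sup_y\ell(y,0)$. The left side of (3.1) is therefore bounded by a constant, and (3.1) holds for every sample once $K$ is large enough. ∎

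## 4 Appendix

Let $Z_1,\dots,Z_n$ be independent with common law $Q$ and empirical measure $Q_n$. Let $\sigma_1,\dots,\sigma_n$ be independent Rademacher signs, independent of the $Z_i$.

**Lemma 3** *Let $\mathcal U$ be a class of measurable functions, separable in the uniform norm, with $|h|\le b$ and $Qh^2\le\delta^2$ for all $h\in\mathcal U$. Let $\xi_h$, $h\in\mathcal U$, be measurable functions such that $|\xi_h|\le|h|$ and $|\xi_h-\xi_g|\le|h-g|$ pointwise. Put*
$$G:=\sup_{h\in\mathcal U}(Q-Q_n)\xi_h,\qquad\mathcal R:=\mathbb E\sup_{h\in\mathcal U}\frac1n\sum_{i=1}^n\sigma_ih(Z_i).$$
*Then, for $0<\lambda\le1/(2b)$,*
$$\log\mathbb Ee^{n\lambda G}\le n\lambda^2\delta^2+12n\lambda\mathcal R.\tag{4.1}$$
*Consequently, for $t>0$, with probability at least $1-e^{-t}$,*
$$G\le12\mathcal R+2\delta\sqrt{t/n}+2bt/n.$$

**Proof.** The last claim follows from (4.1) and Markov's inequality, with $1/\lambda=2b+\delta\sqrt{n/t}$. By monotone convergence, it is enough to prove (4.1) for finite $\mathcal U$.

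Put $\eta_h:=\lambda(Q\xi_h-\xi_h)$, so that $|\eta_h|\le1$, $Q\eta_h=0$ and $Q\eta_h^2\le\lambda^2\delta^2$. We prove by induction on $n$ that, for all real numbers $a_h$,
$$\log\mathbb E\exp\max_h\Big[a_h+\sum_{i=1}^n\eta_h(Z_i)\Big]\le n\lambda^2\delta^2+\mathbb E\max_h\Big[a_h+12\lambda\sum_{i=1}^n\sigma_ih(Z_i)\Big].\tag{4.2}$$
The choice $a_h\equiv0$ gives (4.1).

Let $n=1$. After subtracting a constant, we may assume that $\max_ha_h=a_g=0$ for some $g\in\mathcal U$. The function $U:=\max_h(a_h+\eta_h)$ satisfies $\eta_g\le U\le1$. Hence
$$e^U\le e^{\eta_g}+3(U-\eta_g)\le1+\eta_g+\eta_g^2+3(U-\eta_g),$$
and so
$$\log Qe^U\le\lambda^2\delta^2+3Q(U-\eta_g).$$
Put $m_\pm:=\max_h[a_h\pm2\lambda(h-g)]$ and $m:=m_++m_-$. Taking $h=g$ shows that $m_\pm\ge0$. Therefore $a_h+2\lambda|h-g|\le m$ for every $h$, and
$$a_h+\eta_h-\eta_g\le a_h+\lambda|h-g|+\lambda Q|h-g|\le\tfrac12(m+Qm).$$
It follows that
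$$3Q(U-\eta_g)\le3Qm=6\,\mathbb E\max_h\big[a_h+2\lambda\sigma_1h(Z_1)\big]\le\mathbb E\max_h\big[a_h+12\lambda\sigma_1h(Z_1)\big].$$
The equality uses $\mathbb E\sigma_1g(Z_1)=0$, and the last inequality uses $6a_h\le a_h$. This proves (4.2) for $n=1$.

For $n>1$, let $\mathbb E'$ integrate over $Z_1,\dots,Z_{n-1}$ and $\mathbb E''$ over $(Z_n,\sigma_n)$. Put
$$F:=\max_h\Big[a_h+12\lambda\sigma_nh(Z_n)+\sum_{i<n}\eta_h(Z_i)\Big],\qquad\Phi:=\log\mathbb E'e^F.$$
By the case $n=1$, applied to $Z_n$ with the other variables fixed, the left side of (4.2) is at most
$$\lambda^2\delta^2+\log\mathbb E'e^{\mathbb E''F}\le\lambda^2\delta^2+\mathbb E''\Phi.$$
Here we used Jensen's inequality in the form $\mathbb E'e^{\mathbb E''(F-\Phi)}\le\mathbb E''\mathbb E'e^{F-\Phi}=1$. Bounding $\Phi$ by the induction hypothesis, with shifts $a_h+12\lambda\sigma_nh(Z_n)$, gives (4.2). ∎

The same lemma controls the Rademacher process $R_n$ uniformly over the dictionary.

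**Lemma 4** *Let $\nu^2\le\mu\le1$ and*
$$W_j:=\sup\big\{R_n(u):u\in\mathcal H_j,\ \|u\|_2+\sqrt\mu\,\|u\|_j\le1\big\}.$$
*For every nonempty $I\subset\{1,\dots,N\}$,*
$$\mathbb E\max_{j\in I}W_j\le12\Big(\nu+\max_{j\in I}\sqrt{\mathcal N_j(\mu)/n}\Big).$$

**Proof.** Every $u$ in the supremum satisfies $\sum_ku_k^2(1+\mu/\lambda_k^{(j)})\le1$. By the Cauchy–Schwarz inequality,
$$\mathbb EW_j^2\le\sum_k\frac{\lambda_k^{(j)}}{\lambda_k^{(j)}+\mu}\,\mathbb ER_n(\phi_k^{(j)})^2=\frac{\mathcal N_j(\mu)}n.$$
Also $\|u\|_2\le1$ and $\|u\|_\infty\le\mu^{-1/2}\le1/\nu$. Apply (4.1) with $Z_i=(X_i,\sigma_i)$, $\xi_u(x,\sigma)=-\sigma u(x)$, $\delta=1$, $b=1/\nu$ and $\lambda=\nu/2$, using a fresh set of signs to define $\mathcal R$. Then $G=W_j$ and $\mathcal R=\mathbb EW_j$. By Jensen's inequality,
$$\mathbb E\max_{j\in I}W_j\le\frac1{n\lambda}\log\sum_{j\in I}\mathbb Ee^{n\lambda W_j}\le2\nu+\frac\nu2+12\max_{j\in I}\mathbb EW_j,$$
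which implies the claim. ∎

## References

[1] Bach, F. (2008), Consistency of the group Lasso and multiple kernel learning, *Journal of Machine Learning Research*, **9**, 1179–1225.

[2] Caponnetto, A. and De Vito, E. (2007), Optimal rates for the regularized least-squares algorithm, *Foundations of Computational Mathematics*, **7**, 331–368.

[3] Koltchinskii, V. (2009), Sparsity in penalized empirical risk minimization, *Ann. Inst. H. Poincaré Probab. Statist.*, **45**, 7–57.

[4] Koltchinskii, V. and Yuan, M. (2008), Sparse recovery in large ensembles of kernel machines, In: *Proceedings of the 21st Annual Conference on Learning Theory* (COLT 2008).

[5] Koltchinskii, V. and Yuan, M. (2010), Sparsity in multiple kernel learning, *Annals of Statistics*, **38**, 3660–3695.

[6] Ledoux, M. and Talagrand, M. (1991), *Probability in Banach Spaces*, Springer.

[7] Maurey, B. (1991), Some deviation inequalities, *Geometric and Functional Analysis*, **1**, 188–197.

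[8] Mendelson, S. (2002), Geometric parameters of kernel machines, In: *COLT 2002*, Lecture Notes in Artificial Intelligence, 2375, Springer, 29–43.

[9] Samson, P.-M. (2007), Infimum-convolution description of concentration properties of product probability measures, with applications, *Ann. Inst. H. Poincaré Probab. Statist.*, **43**, 321–338.

[10] Suzuki, T. and Sugiyama, M. (2013), Fast learning rate of multiple kernel learning: trade-off between sparsity and smoothness, *Annals of Statistics*, **41**, 1381–1405.

[11] Suzuki, T., Tomioka, R. and Sugiyama, M. (2011), Sharp convergence rate and support consistency of multiple kernel learning with sparse and dense regularization, arXiv:1103.5201.

[12] Talagrand, M. (1996), New concentration inequalities in product spaces, *Inventiones Mathematicae*, **126**, 505–563.

[13] van de Geer, S. (2008), High-dimensional generalized linear models and the lasso, *Annals of Statistics*, **36**, 614–645.
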